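# Sharp Generalization Bounds for Meta-Learning in the Number of Inner Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. bounded the generalization error of meta-learning in terms of the number $Q$ of inner steps, for gradient-descent adaptation (GDF) and proximal adaptation (PDF). We determine the worst-case dependence for convex losses under their assumptions. Consider $m$ tasks with $n$ support and $k$ query samples each, an inner step size $\alpha\in[1/Q,1]$, and outer step sizes summing to $\tau$. With the smoothness constants normalized to one, the best bound of order $1/m$ for GDF is
$$\frac{\Theta(\tau)}{m}\Big(\frac1k+\min\Big\{1,\frac{(\alpha Q)^3}{n}\Big\}\Big)e^{\Theta(\sqrt{\alpha Q}\,\tau)}.$$
For PDF we find the worst-case error within a factor of two, and it increases with $Q$. Our lower bounds concern the generalization error itself. They show that the two earlier convex bounds do not hold as stated. We also give non-convex bounds that decrease with the number of samples per task.

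## 1 Introduction

Optimization-based meta-learning trains an initialization that is adapted to each task by $Q$ inner steps. More steps fit a task better, but they also make the meta-gradient more sensitive to the task's data. This paper studies ***how large the generalization error can be as a function of $Q$.***

Ding et al. [1] posed this question for two frameworks: GDF, represented by MAML [2], and PDF, represented by Meta-MinibatchProx [3]. Table 1 lists their convex bounds. The GDF bound is linear in $Q$ for short inner steps and exponential in $Q$ for constant ones. The PDF bound decreases with $Q$. Neither comes with a lower bound.

Table 1: Convex losses with unit smoothness constants. Here $\Delta=(F(w^0)-\min F+O(\sum_t\eta_t^2))^{1/2}$ and $C>1$.

| Setting | Stated in [1] | This paper (upper and lower bound) |
|---|---|---|
| GDF, $\alpha=1/Q$ | $\frac{\tau Q}{mn}+\frac\Delta m$ | $\frac\tau m\big(\frac1k+\frac1n\big)e^{\Theta(\tau)}$ |
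| GDF, $\alpha=1$ | $\frac{\tau 2^QQ^2}{mn}+\frac\Delta m$ | $\frac\tau m\big(\frac1k+\min\{1,\frac{Q^3}n\}\big)e^{\Theta(\sqrt Q\tau)}$ |
| PDF | $\frac{\lambda\tau}{mC^Q}+\frac\Delta m$ | $\frac1{\lambda n}+\frac{\tau(1-(1-\alpha\lambda)^Q)}{mn}$ |

Our contributions are the following.

(1) We prove a GDF bound that depends on $Q$ only through $\alpha Q$. The key fact is that the negative curvature of the meta-loss grows at most like $\sqrt{\alpha Q}$.

(2) We construct convex tasks that attain this bound up to absolute constants, both in front and in the exponent. Thus the cubic support term and the exponential factor are both necessary.

(3) We determine the convex PDF error within a factor of two for all $m,n,T,Q$. We also extend both upper bounds to bounded non-convex losses.

## 2 Related Work

**Algorithm Stability.** Our coupling of two runs and our burn-in argument follow Hardt et al. [4]. Apart from [1], the closest work is Fallah et al. [5]. They prove an $O(G^2(1+\alpha LK)/(\mu mn))$ bound for one-step MAML with $\mu$-strongly convex losses and adaptation batches of size $K$, and refine it for large $K$. Bounds for new tasks appear in [6, 7]. For bilevel optimization, Bao et al. [8] bound the validation gap, with quadratic dependence on the number of convex inner steps; see also [9]. The lower bounds on stability in [6, 10] do not by themselves imply a large generalization error.

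**Meta-Learning.** It is known that convex losses can give a non-convex MAML objective; see the discussion in [11]. Finn et al. [12] control the negative curvature after one step by $\alpha\rho G$. Smoothness bounds for many steps are given in [13, 14]. Summing the one-step estimate gives a modulus linear in $\alpha Q$, which we reduce to a square root. For proximal adaptation, a within-task term of order $1/(\lambda n)$ is standard [15], and [16] discusses a similar term for Reptile. Our contribution for PDF is the sharp cost of outer training with $Q$ inner steps.

We also use three classical ideas: the interpolation behind Chatterjee's covariance formula [17], Glaeser's inequality for nonnegative functions [18], and a trace expansion of the kind underlying Takeuchi's information criterion [19]. We prove the versions we need.

## 3 Preliminaries

We use the model of [1]. Task $i\in[m]$ has a distribution $\mathcal P_i$ and an i.i.d. sample $S_i$, independent across tasks. Write $\widehat{\mathcal L}(u,S)$ for the mean of the loss $\ell(u,z)$ over $z\in S$, and $\mathcal L_i(u)=\mathbb E_{z\sim\mathcal P_i}\ell(u,z)<\infty$. From a fixed $w^0$, the outer loop runs
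$$w^t=w^{t-1}-\eta_t\,g(w^{t-1},S_{i_t}),\qquad t=1,\dots,T,$$
with independent uniform indices $i_t\in[m]$. Throughout,
$$s=\alpha Q,\qquad \tau=\sum_{t=1}^T\eta_t,\qquad \Lambda(\gamma)=\frac{e^{\gamma\tau}-1}{\gamma}\le\tau e^{\gamma\tau},\qquad \Lambda(0)=\tau.$$

### 3.1 The GDF Framework

A sample $S$ consists of a support set $S^{\rm tr}$ of size $n$ and a query set $S^{\rm ts}$ of size $k$. Starting from $u_0=w$, set
$$u_{q+1}=u_q-\alpha\nabla\widehat{\mathcal L}(u_q,S^{\rm tr}),\qquad \widehat F(w,S)=\widehat{\mathcal L}(u_Q,S^{\rm ts}),\qquad g=\nabla_w\widehat F.$$
The population meta-loss is $F_i(w)=\mathbb E\widehat F(w,S_i)$.

### 3.2 The PDF Framework

Here $S$ has size $n$ and $\lambda>0$. Starting from $u_0=w$, set
$$u_{q+1}=u_q-\alpha\big(\nabla\widehat{\mathcal L}(u_q,S)+\lambda(u_q-w)\big),\qquad g(w,S)=\lambda(w-u_Q).$$
The empirical meta-loss is $\widehat F(w,S)=\min_u\{\widehat{\mathcal L}(u,S)+\frac\lambda2\|u-w\|^2\}$. The population meta-loss $F_i$ is the same minimum with $\mathcal L_i$ in place of $\widehat{\mathcal L}$.

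### 3.3 Stability and Generalization

Put $F=\frac1m\sum_iF_i$, $\widehat F(w)=\frac1m\sum_i\widehat F(w,S_i)$ and $\bar F(w)=\mathbb E\widehat F(w)$. The generalization error is
$$\epsilon_{\rm gen}=\mathbb E[F(w^T)-\widehat F(w^T)].$$
We have $\bar F=F$ in GDF, but generally not in PDF.

**Assumption 1.** Each $\ell(\cdot,z)$ is nonnegative and $C^3$. In operator norm, $\|\nabla\ell\|\le G$, $\|\nabla^2\ell\|\le L$ and $\|\nabla^3\ell\|\le\rho$, and $\nabla^3\ell$ is $\kappa$-Lipschitz. The constants are positive, and $\kappa=\infty$ drops the last condition.

This is Assumption 2 of [1], and it is in force throughout. We do not need their assumptions of non-atomic data and bounded gradient variance. Our examples satisfy both, after an unused uniform coordinate is appended to $z$.

## 4 Theoretical Analysis

The population risk uses an entirely fresh support set. Replacing a single support point therefore does not turn the empirical risk into the population risk. We instead replace all points in turn and gain two small factors at each replacement.

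*Definition 1.* Partition the positions of a task sample into blocks. Let $\delta_j$ and $\delta_j'$ be the largest changes of $\nabla\widehat F(w,S)$ and $g(w,S)$, respectively, over all $w$ and all replacements of block $j$ of $S$.

**Theorem 1.** *If every map $w\mapsto w-\eta_tg(w,S)$ is $(1+\gamma\eta_t)$-Lipschitz, where $\gamma\ge0$, then*
$$\big|\mathbb E[\bar F(w^T)-\widehat F(w^T)]\big|\le\frac{\Lambda(\gamma)}{2m}\sum_j\delta_j\delta_j'.$$

### 4.1 Generalization bounds of GDF

Define
$$\nu=G\min\{\rho s,\sqrt{2\kappa s}\},\qquad L_Q=L+\nu,\qquad V=\frac1k+\min\Big\{1,\frac{s^2L_Q^2}{n}\Big\}.$$

**Theorem 2.** *Let the losses be convex, $\alpha\le1/L$ and $\eta_t\le2/L_Q$. Then*
$$|\epsilon_{\rm gen}|\le\frac{5G^2V}{m}\Lambda(\nu).$$
*If every $\widehat F(\cdot,S)$ is also convex, then $\Lambda(\nu)$ can be replaced by $\tau$.*

*Remark 1.* Take unit constants and $\alpha=1$. The step sizes allowed in [1] satisfy $\eta_t\le2^{1-Q}/Q$. For these steps and $T\le2^Q$, Theorem 2 gives $O(\frac\tau m(\frac1k+\frac{Q^3}n))$, so $Q^3$ replaces their factor $2^QQ^2$. Theorem 2 also permits steps of order $Q^{-1/2}$. For $\alpha\le1/Q$, our bound is uniform in $Q$.

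**Theorem 3.** *There are absolute constants $c>0$ and $m_0\in\mathbb N$ with the following property. Let $G=L=\rho=1$, $\kappa\in[1,\infty]$, $0<\alpha\le1$ and $Q,n,k\ge1$. Put $\underline\nu=\min\{\nu,\kappa s^2\}$. There exist $m_0$ tasks with convex losses, a point $w^0$ and a number $K$ such that*
$$\epsilon_{\rm gen}\ge\frac{cV\tau}{m}e^{c\underline\nu\tau}$$
*whenever $\tau>0$, $T\ge m\ge Ke^{K\tau}$, $m_0$ divides $m$, and GDF runs with $\eta_t=\tau/T$ on $m/m_0$ copies of each task.*

Since $\underline\nu=\nu$ when $\kappa s\ge1$, the two theorems give our main result.

**Corollary 1.** *Let $G=L=\rho=\kappa=1$ and $1/Q\le\alpha\le1$. Take the supremum over convex instances, $m$, $T$, and steps $\eta_t\le2/L_Q$ with sum $\tau$. With absolute implied constants,*
$$\sup\ m\,\epsilon_{\rm gen}=\Theta(\tau)\Big(\frac1k+\min\Big\{1,\frac{s^3}{n}\Big\}\Big)e^{\Theta(\sqrt s\,\tau)}.$$
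*If instead $\kappa=\infty$, the same holds for all $0<\alpha\le1$, with $s^2+s^4$ in place of $s^3$ and $s$ in place of $\sqrt s$.*

*Remark 2.* The cubic term has a simple origin. Support noise moves the inner trajectory by about $s/\sqrt n$. Curvature of size $\sqrt s$ turns this displacement into meta-gradient noise of variance $s^3/n$. In the worst case, the benefit of a large support set ends at $\alpha Q\asymp n^{1/3}$.

*Remark 3.* In Theorem 3, the function $F$ does not depend on $\tau,m,T$, and $\sum_t\eta_t^2\to0$ as $T\to\infty$. Theorem 2 of [1] would therefore give $m\epsilon_{\rm gen}=O(1+\tau)$, which is false for large $\tau$. Their equation (30) uses convexity of the meta-loss, and this does not follow from convexity of $\ell$. The last sentence of our Theorem 2 covers the case where it does hold.

Some lower limit on $m$ is necessary in Theorem 3. Indeed, $F-\widehat F$ is $2G$-Lipschitz with mean zero at $w^0$, and $\|w^T-w^0\|\le G\tau$, so $\epsilon_{\rm gen}\le2G^2\tau$.

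**Theorem 4.** *Let $0\le\ell\le B$, without convexity. Let $\alpha\le1/(LQ)$ and $\eta_t=\eta_1/t$. Put $\gamma=e^2L+e^3\rho Gs$ and $\vartheta=\eta_1\gamma$. Then*
$$|\epsilon_{\rm gen}|\le\frac2m\Big[\frac{15G^2}{\gamma}\Big(\frac1k+\frac{s^2\gamma^2}{n}\Big)\Big]^{\frac1{1+\vartheta}}(eBT)^{\frac\vartheta{1+\vartheta}}.$$

### 4.2 Generalization bounds of PDF

**Theorem 5.** *Let the losses be convex, $\alpha\le1/(L+\lambda)$ and $\eta_t\le1/\lambda+2/L$. With $\pi_Q=1-(1-\alpha\lambda)^Q$,*
$$\epsilon_{\rm gen}\le\frac{G^2}{2\lambda n}+\frac{2G^2\pi_Q\tau}{mn}.$$
*For every choice of the parameters, some one-dimensional convex instance has*
$$\epsilon_{\rm gen}=\frac{G^2}{2\lambda n}+\frac{G^2\pi_Q\tau}{mn}.$$

*Remark 4.* The error of this instance increases with $Q$ and saturates at $Q\asymp1/(\alpha\lambda)$. Its first term persists as $m\to\infty$, which contradicts Theorem 4 of [1]. Their equation (46) treats the proximal envelope of an average as an average of envelopes, and so omits this term.

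**Theorem 6.** *Let $0\le\ell\le B$, without convexity. Let $\lambda\ge2L$, $\alpha\le1/(L+\lambda)$, $\eta_t=\eta_1/t$ and $\vartheta=2L\eta_1$. Then*
$$\epsilon_{\rm gen}\le\frac{G^2}{\lambda n}+\frac2m\Big(\frac{4G^2}{Ln}\Big)^{\frac1{1+\vartheta}}(eBT)^{\frac\vartheta{1+\vartheta}}.$$

*Remark 5.* The non-convex bounds of [1] contain the factors $1+Q/n$ and $1+C^{-Q}$. The corresponding factors in Theorems 4 and 6 tend to zero as the task samples grow. However, we assume bounded losses and use worst-case rather than data-dependent curvature. We do not claim that these two bounds are tight.

## 5 Conclusion

For convex losses, the worst-case GDF error has a support term cubic in $\alpha Q$ and an amplification rate of order $\sqrt{\alpha Q}$. The PDF error has no exponential amplification and saturates in $Q$. Our GDF lower bound uses many tasks and small outer steps, and it does not identify the constant in the exponent. When $\kappa=1$ and $s\ll1$, the prefactor is sharp, but we only place the rate between $s^2$ and $s$.

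# A Useful Lemmas

Let $f_\theta=f+\theta D$, $u_0=w$, $u_{q+1}=u_q-\alpha\nabla f_\theta(u_q)$ and $\Phi(w,\theta)=\phi(u_Q)$. Write $H_q=\nabla^2f_\theta(u_q)$, $\mathcal T_q=\nabla^3f_\theta(u_q)$ and $M_q=I-\alpha H_q$. A dot denotes $\partial_\theta$. For a unit vector $v$, let $b_q=\partial_vu_q$ be the derivative with respect to $w$ in direction $v$. Then
$$b_0=v,\quad b_{q+1}=M_qb_q,\qquad \dot u_0=0,\quad \dot u_{q+1}=M_q\dot u_q-\alpha\nabla D(u_q).$$
Finally, set $a_Q=\nabla\phi(u_Q)$ and $a_q=M_qa_{q+1}$. Sums over $q$ run from $0$ to $Q-1$.

**Lemma 1.** *We have $\nabla_w\Phi=a_0$ and*
$$\partial_v^2\Phi=\nabla^2\phi(u_Q)[b_Q,b_Q]-\alpha\sum_q\mathcal T_q[b_q,a_{q+1},b_q],\tag{1}$$
$$\partial_\theta\partial_v\Phi=\nabla^2\phi(u_Q)[\dot u_Q,b_Q]-\alpha\sum_q\big(\mathcal T_q[\dot u_q,a_{q+1},b_q]+\nabla^2D(u_q)[a_{q+1},b_q]\big).\tag{2}$$

*Proof.* The chain rule gives $\partial_v\Phi=\langle a_Q,b_Q\rangle=\langle a_0,v\rangle$. For $\partial\in\{\partial_v,\partial_\theta\}$, differentiating $b_{q+1}=M_qb_q$ gives
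$$\langle a_{q+1},\partial b_{q+1}\rangle-\langle a_q,\partial b_q\rangle=-\alpha\langle a_{q+1},(\partial H_q)b_q\rangle.$$
Sum over $q$, use $\partial b_0=0$, and add $\langle\partial a_Q,b_Q\rangle$. ∎

**Lemma 2.** *Let $f_\theta$ and $\phi$ be convex and satisfy Assumption 1, and let $\alpha\le1/L$. Then $\|b_q\|\le1$ and $\|a_q\|\le G$. For all vectors $v_q$ of norm at most one,*
$$\alpha\sum_q|\mathcal T_q[v_q,a_{q+1},b_q]|\le\nu.$$

*Proof.* Since $0\preceq M_q\preceq I$, the norm bounds hold, and the sum is at most $G\rho s$.

Now let $\kappa<\infty$. For every vector $y$ and real $t$, convexity and Taylor's theorem give
$$0\le\nabla^2f_\theta(u_q+tv_q)[y,y]\le H_q[y,y]+t\,\mathcal T_q[v_q,y,y]+\tfrac\kappa2t^2\|y\|^2.$$
The discriminant is nonpositive, so $|\mathcal T_q[v_q,y,y]|\le\|y\|\sqrt{2\kappa H_q[y,y]}$. Apply this to $y=a\pm b$, where $a=a_{q+1}/G$ and $b=b_q$. Polarization, Cauchy–Schwarz and the parallelogram law yield
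$$|\mathcal T_q[v_q,a,b]|\le\sqrt{\kappa\,(H_q[a,a]+H_q[b,b])}.$$
Because $\alpha H_q\preceq I-M_q^2$, telescoping gives
$$\alpha\sum_qH_q[b_q,b_q]\le1,\qquad \alpha\sum_qH_q[a_{q+1},a_{q+1}]\le G^2.$$
Cauchy–Schwarz over $q$ now bounds the sum in the lemma by $G\sqrt{2\kappa s}$. ∎

**Lemma 3.** *Fix $m_0$ tasks whose losses have uniformly bounded derivatives of orders one to four. Run GDF from $w^0=0$ on $m/m_0$ copies of each, with $T\ge m$ and $\eta_t=\eta=\tau/T$. Suppose $\nabla F(0)=0$. Put $H=\nabla^2F(0)$ and $\Sigma=\frac1m\sum_i\operatorname{Cov}(\nabla\widehat F(0,S_i))$. Then, for some $K$ independent of $m,T,\tau$,*
$$\Big|m\epsilon_{\rm gen}-\eta\sum_{t=0}^{T-1}\operatorname{tr}\big((I-\eta H)^t\Sigma\big)\Big|\le\frac{K\tau e^{K\tau}}{\sqrt m}.$$

*Proof.* The value of $K$ may increase from line to line, and $\|\cdot\|_p$ denotes the $L^p$ norm. By the chain rule, the derivatives of $\widehat F(\cdot,S)$ of orders one to three are bounded by $K$.

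Both $\xi=\nabla\widehat F(0)$ and $\Xi=\nabla^2\widehat F(0)-H$ are averages of $m$ independent, bounded, centered terms in a fixed dimension. Hence $\|\xi\|_4+\|\Xi\|_4\le K/\sqrt m$ and $\mathbb E\xi\xi^\top=\Sigma/m$.

Write $w^t=w^{t-1}-\eta(\nabla\widehat F(w^{t-1})+Z_t)$. Given the data, the $Z_t$ are bounded martingale differences. Azuma's inequality gives $\|\eta\sum_{r\le t}Z_r\|_4\le K\tau/\sqrt T$. Since $\|\nabla\widehat F(w)\|\le\|\xi\|+K\|w\|$,
$$\|w^t\|_4\le K\tau/\sqrt m+K\eta\sum_{r<t}\|w^r\|_4.$$
Gronwall's inequality then gives $\|w^t\|_4\le K\tau e^{K\tau}/\sqrt m$.

The remainder $R_t=\nabla\widehat F(w^{t-1})-\xi-Hw^{t-1}$ has norm at most $\|\Xi\|\|w^{t-1}\|+K\|w^{t-1}\|^2$. Thus $\|R_t\|_2\le Ke^{K\tau}/m$. Unrolling the recursion,
$$w^T=-\eta\sum_{t=1}^T(I-\eta H)^{T-t}(\xi+Z_t+R_t).$$
Each $Z_t$ has mean zero given the data. Therefore $-\mathbb E\langle\xi,w^T\rangle$ equals $\frac\eta m\sum_{t<T}\operatorname{tr}((I-\eta H)^t\Sigma)$ up to an error of $K\tau e^{K\tau}m^{-3/2}$.

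Finally, $\mathbb E(F-\widehat F)(0)=0$, so Taylor's theorem gives
$$|\epsilon_{\rm gen}+\mathbb E\langle\xi,w^T\rangle|\le\mathbb E\big[\|\Xi\|\|w^T\|^2+K\|w^T\|^3\big]\le K\tau e^{K\tau}m^{-3/2}.\qquad∎$$

# B Stability and Generalization of GDF

### B.1 Proof of Theorem 1

Condition on the indices $i_1,\dots,i_T$ and fix a task $i$. Let $S_i'$ be an independent copy of $S_i$. Let $S^{[j]}$ take its first $j$ blocks from $S_i'$ and the others from $S_i$. The function $D_j=\widehat F(\cdot,S^{[j]})-\widehat F(\cdot,S^{[j-1]})$ is $\delta_j$-Lipschitz, and
$$\epsilon_i:=\mathbb E[\widehat F(w^T,S_i')-\widehat F(w^T,S_i)]=\sum_j\mathbb ED_j(w^T).$$

Exchange the $j$-th blocks of $S_i$ and $S_i'$. This preserves the joint law and turns $D_j$ into $-D_j$. It also turns $w^t$ into the iterate $\tilde w^t$ trained with that block replaced. Hence
$$|\mathbb ED_j(w^T)|=\tfrac12\big|\mathbb E[D_j(w^T)-D_j(\tilde w^T)]\big|\le\tfrac12\delta_j\,\mathbb E\|w^T-\tilde w^T\|.$$
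The two runs satisfy
$$\|w^t-\tilde w^t\|\le(1+\gamma\eta_t)\|w^{t-1}-\tilde w^{t-1}\|+\eta_t\delta_j'\mathbf 1\{i_t=i\}.$$
Consequently,
$$|\epsilon_i|\le\frac12\Big(\sum_j\delta_j\delta_j'\Big)\sum_{t:\,i_t=i}\eta_t\prod_{r>t}(1+\gamma\eta_r).\tag{3}$$
Summed over $i$, the last factor telescopes to $(\prod_t(1+\gamma\eta_t)-1)/\gamma\le\Lambda(\gamma)$, or to $\tau$ if $\gamma=0$. Divide by $m$. ∎

### B.2 Proof of Theorem 2

Equation (1) and Lemma 2 give
$$-\nu I\preceq\nabla^2\widehat F(w,S)\preceq L_QI.\tag{4}$$
Thus Theorem 1 applies with $\gamma=\nu$, or with $\gamma=0$ if the meta-losses are convex. Here $\delta_j=\delta_j'$.

Make each query point a block. Since $\|M_q\|\le1$, its sensitivity is at most $2G/k$. If the whole support set is one block, its sensitivity is at most $2G$.

Alternatively, make each support point a block. To replace $z$ by $z'$, let $f$ and $\phi$ be the support and query losses, and let $D=(\ell(\cdot,z')-\ell(\cdot,z))/n$. For $\theta\in[0,1]$, the function $f_\theta$ is a convex combination of losses, so Lemma 2 applies. Also $\|\dot u_q\|\le2Gs/n$ and $\|\nabla^2D\|\le L/n$. Integrating (2) over $\theta$ bounds the sensitivity by
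$$\frac{2Gs}{n}(L+\nu)+\frac{GsL}{n}\le\frac{3GsL_Q}{n}.$$
The better of the two partitions has $\sum_j\delta_j^2\le9G^2V$, and Theorem 1 finishes the proof. ∎

### B.3 Proof of Theorem 3

In this section, $c$ and $C$ denote positive absolute constants. We build one task that supplies negative curvature and another that supplies noise in the same directions.

**Lemma 4.** *There are tasks $\mathsf A,\mathsf B$ on a space with coordinates $(x,y)$ whose losses are convex, satisfy Assumption 1 and have bounded fourth derivatives, such that*
$$\nabla_x^2F_{\mathsf A}(0)\preceq-c\underline\nu I,\qquad \nabla_x^2F_{\mathsf B}(0)\preceq2\underline\nu I,\qquad \operatorname{tr}\operatorname{Cov}\big(\nabla_x\widehat F(0,S_{\mathsf B})\big)\ge cV.$$

*Proof of Theorem 3 from Lemma 4.* Take $J$ copies of $\mathsf A$ and one of $\mathsf B$, where $J$ is a large absolute constant. Replace each task by its four reflections under $(x,y)\mapsto(\pm x,\pm y)$. This gives $m_0=4(J+1)$ tasks. Each data point records its task type, so a single loss function describes them all.

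Now $F$ is even in $x$ and in $y$. Hence $\nabla F(0)=0$ and $H$ is block diagonal. By the choice of $J$, we have $H_{xx}\preceq-c\underline\nu I$ and $\operatorname{tr}\Sigma_{xx}\ge cV$.

For $K$ large, $T\ge Ke^{K\tau}$ implies $\eta\le1/L_Q$, so $I-\eta H\succeq0$ by (4). Therefore
$$\eta\sum_{t<T}\operatorname{tr}\big((I-\eta H)^t\Sigma\big)\ge cV\eta\sum_{t<T}(1+c\eta\underline\nu)^t\ge\tfrac12cV\tau e^{c\underline\nu\tau/4}.$$
The last step uses $1+t\ge e^{t/2}$ on $[0,1]$ and $e^t-1\ge te^{t/2}$ for $t\ge0$. After enlarging $K$, the error in Lemma 3 is at most half of this whenever $m\ge Ke^{K\tau}$. ∎

*Proof of Lemma 4.* Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Define $h$ and $h_+$ by
$$h''=h_+''=\beta,\qquad h(0)=h'(0)=0,\qquad h_+=0\text{ on }(-\infty,-2].$$
Both are nonnegative and convex, with bounded derivatives of every positive order. Also $h(t)=t^2/2$ on $[-1,1]$, and $h_+$ is nondecreasing.

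Put $\operatorname{lin}(t)=h_+(t+s+3)/h_+'(2)$, which has slope one for $t\ge-s-1$. Since $G=1$, inner trajectories have length at most $s$. So $\operatorname{lin}$ is affine near every trajectory considered below.

We distinguish two cases using a large absolute constant $s_0\ge16$, chosen in Case 1.

**Case 1: $s\ge s_0$.** Here $Q\ge16$, $1\le\underline\nu=\nu\le s$ and $\nu^2\le2\kappa s$. Let $x\in\mathbb R$ and $y\in\mathbb R^2$. We start at $(0,s/4,s/4)$ and translate this point to the origin afterwards.

*The loss.* For a constant $\mu_0\le1/4$, put $\mu=\mu_0/s$ and $r=1-\alpha\mu$. Then $3/4\le r^Q\le e^{-\mu_0}$. Define $\psi(y)=4y_1^2/s-y_2$ and
$$f_0=\mu s^2\big[h(x/s)+h(y_1/s)+(1+r)h(y_2/s)\big],$$
$$p=\frac{\varepsilon}{2s}\,x^2\beta(2\nu x)\,\sin(\nu\psi(y))\,\beta(2y_1/s)\,\beta(2y_2/s).$$
The function $p$ is supported in $[-s,s]^3$, where $\nabla^2f_0\succeq\mu I$. On this cube, $\nu\psi$ has gradient $O(\nu)$ and Hessian $O(\nu^2)$. The product and chain rules give $|p|\le C\varepsilon$ and
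$$\|\nabla^jf_0\|\le C\mu_0s^{1-j},\qquad \|\nabla^jp\|\le C\varepsilon\nu^{j-2}/s\qquad(1\le j\le4).\tag{5}$$
Choose $\mu_0$ small, and then $\varepsilon$ small relative to $\mu_0$, both independently of $s_0$. Then $f=1+f_0+p$ is convex and satisfies Assumption 1 with all four constants halved.

*Task $\mathsf A$.* Every sample has loss $f$. The gradient of $p$ vanishes on $\{x=0\}$, and $1-\alpha\mu(1+r)=r^2$. So the inner iterates are
$$u_q=\tfrac s4(0,r^q,r^{2q}).$$
They lie on the parabola $\psi=0$, where the Hessian of $p$ also vanishes. Thus $M_q=\operatorname{diag}(r,r,r^2)$. With $v=e_x$,
$$b_q=r^qe_x,\qquad a_{q+1}=\tfrac{\mu_0}4\big(0,\ r^{2Q-q-1},\ (1+r)r^{4Q-2q-2}\big).$$
At $u_q$ we have $\nabla\psi=(2r^q,-1)$. Therefore
$$\chi_q:=\mathcal T_q[a_{q+1},e_x,e_x]=\frac{\varepsilon\mu_0\nu}{4s}\,r^{2Q-1}\big(2-(1+r)r^{2(Q-q)-1}\big)\ge0.$$
For $q\le(Q-1)/2$, the last factor is at least $2(1-e^{-\mu_0})$, so $\chi_q\ge c\nu/s$. Equation (1) gives
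$$\partial_x^2F_{\mathsf A}=\mu r^{2Q}-\alpha\sum_q\chi_qr^{2q}\le\mu_0/s-c\nu.$$
This is at most $-c\nu/2$ when $s_0$ is large.

*Task $\mathsf B$.* Let $z$ be a uniform sign, and take the loss $f+\sigma\operatorname{lin}(zx)$ with
$$\sigma=\sigma_0\min\{1,\sqrt n/(s\nu)\}.$$
Assumption 1 holds for a small constant $\sigma_0$. By (4), $\partial_x^2F_{\mathsf B}\le1+\nu\le2\nu$.

Let $\bar z$ and $\bar z'$ be the support and query means. Up to constants, the support loss is $f+\theta x$ with $\theta=\sigma\bar z$, and the query loss is $f+\sigma\bar z'x$. Use the notation of Appendix A with $D=x$, $\phi=f$ and $v=e_x$. Then
$$\partial_x\widehat F=\Gamma(\theta)+\sigma\bar z'X(\theta),\qquad \Gamma=\langle\nabla f(u_Q),b_Q\rangle,\quad X=\langle e_x,b_Q\rangle.$$
Since $f$ is even in $x$, the function $\Gamma$ is odd. Also $X(0)=r^Q\ge3/4$.

At $\theta=0$ we have $\dot u_q=-\mu^{-1}(1-r^q)e_x$. At least $Q/8$ indices lie in $[Q/4,(Q-1)/2]$. Keeping only these in (2) gives
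$$\Gamma'(0)=-r^Q(1-r^Q)+\frac\alpha\mu\sum_q\chi_qr^q(1-r^q)\ge cs\nu-1\ge cs\nu/2$$
when $s_0$ is large.

We extend this estimate to nearby $\theta$. By (5), $\|\nabla^jf\|\le C\nu^{j-2}/s$ for $j=2,3,4$. For every $\theta$ we have $\|M_q\|\le1$ and $\|\dot u_q\|\le s$. Differentiating the recursions gives
$$\ddot u_{q+1}=M_q\ddot u_q-\alpha\mathcal T_q[\dot u_q,\dot u_q,\cdot],\qquad \dot b_{q+1}=M_q\dot b_q-\alpha\mathcal T_q[\dot u_q,b_q,\cdot],$$
$$\ddot b_{q+1}=M_q\ddot b_q-\alpha\big(2\mathcal T_q[\dot u_q,\dot b_q,\cdot]+\mathcal T_q[\ddot u_q,b_q,\cdot]+\nabla^4f(u_q)[\dot u_q,\dot u_q,b_q,\cdot]\big).$$
All three sequences start at zero. Summing yields, in turn,
$$\|\ddot u_q\|\le Cs^2\nu,\qquad \|\dot b_q\|\le Cs\nu,\qquad \|\ddot b_q\|\le Cs^2\nu^2.$$
Hence $|X'|\le Cs\nu$ and $|\Gamma''|\le Cs^2\nu^2$. For an absolute constant $c_1>0$, it follows that
$$|\Gamma(\theta)|\ge cs\nu|\theta|\quad\text{and}\quad X(\theta)\ge\tfrac12\qquad\text{whenever }|\theta|\le c_1/(s\nu).$$

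Take $\sigma_0\le c_1/3$. These inequalities then hold on the event $\mathcal E=\{|\bar z|\le3/\sqrt n\}$, which has probability at least $8/9$. From $\mathbb E\bar z^4\le3/n^2$ we get $\mathbb E[\bar z^2\mathbf 1_{\mathcal E}]\ge2/(3n)$. As $\bar z'$ is centered and independent of $\bar z$,
$$\operatorname{Var}(\partial_x\widehat F)=\mathbb E\Gamma^2+\frac{\sigma^2}{k}\mathbb EX^2\ge c\sigma^2\Big(\frac{s^2\nu^2}{n}+\frac1k\Big).$$
If $s\nu\le\sqrt n$, this is at least $cV$ because $L_Q\le2\nu$. Otherwise it is at least $c\sigma_0^2$, while $V\le2$. This completes Case 1.

**Case 2: $s<s_0$.** Constants may now depend on the fixed number $s_0$. Let $y\in\mathbb R$ and $x\in\mathbb R^d$, where
$$d\ge\max\{(n+k)^2,\ (n+k)L_Q/\underline\nu\}.$$
We start at the origin.

*Task $\mathsf A$.* Let $\omega(x)=\sqrt{1+\|x\|^2}-1$. Its derivatives of orders one to four are bounded independently of $d$. For a small constant $g_0$, put $l=g_0s/4$. Every sample has the convex loss
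$$f=g_0\operatorname{lin}(y)+\varepsilon\underline\nu\,l^2h_+\big(y/l+\omega(x/l)\big).$$
The $j$-th derivative of the second term has norm at most $C\varepsilon\underline\nu s^{2-j}$. Since $\underline\nu\le\min\{s,\kappa s^2\}$, a small constant $\varepsilon$ ensures Assumption 1. We also choose it so that this term has gradient at most $g_0$ and Hessian at most $1/(2s_0)$ in norm.

The inner iterates then satisfy $x_q=0$ and $-2g_0\alpha q\le y_q\le-g_0\alpha q$. In particular $y_Q/l\le-4$, so $a_Q=g_0e_y$ and $\nabla^2f(u_Q)=0$. The matrices $M_q$ are diagonal, and their partial products have diagonal entries in $[1/2,1]$.

For a unit vector $v$ in the $x$-space,
$$\mathcal T_q[e_y,v,v]=\varepsilon\underline\nu\,\beta(y_q/l)/l\ge0.$$
Moreover $\beta(y_q/l)=1$ for $0\le q\le Q/8$. Equation (1) gives
$$\partial_v^2F_{\mathsf A}(0)\le-\alpha\cdot\frac Q8\cdot\frac{g_0}2\cdot\frac14\cdot\frac{\varepsilon\underline\nu}{l}=-\frac{\varepsilon\underline\nu}{16}.$$

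*Task $\mathsf B$.* Let $z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Take the loss $\mu h(\langle z,x\rangle+y+\frac12)$, where $\mu\le1/(4s_0)$ is a constant small enough for Assumption 1.

The function $F_{\mathsf B}$ is invariant under signed permutations of $x$. Hence $\nabla_xF_{\mathsf B}(0)=0$, and $\nabla_x^2F_{\mathsf B}(0)$ is a multiple of $I$. Each $\widehat F(\cdot,S)$ involves at most $n+k$ coordinates of $x$. Taking traces and using (4), the multiple is at most $(n+k)L_Q/d\le\underline\nu$.

With probability at least $1/2$, all $n+k$ samples are mutually orthogonal. Work on this event, and let $\bar z,\bar z'$ be the support and query means. Put
$$P=(\bar z,1),\quad P'=(\bar z',1),\quad N=1+\tfrac1n,\quad r=1-\alpha\mu N,\quad \zeta=(1-r^Q)/N.$$
Then $\mu s/2\le\zeta\le\mu s\le1/4$.

Induction gives $u_q=-\frac{1-r^q}{2N}P$. The argument of $h$ is $r^q/2$ at each support point. At $u_Q$, it is $(1-\zeta)/2$ at each query point. All these values lie in the quadratic region of $h$.

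The support Hessian maps $P$ to $\mu NP$ and $P'$ to $\mu P$. Since $a_Q=\frac\mu2(1-\zeta)P'$, we obtain $a_0=\frac\mu2(1-\zeta)(P'-\zeta P)$. Thus
$$\|\nabla_x\widehat F(0,S)\|^2=\frac{\mu^2(1-\zeta)^2}{4}\Big(\frac1k+\frac{\zeta^2}{n}\Big)\ge cV,$$
where we used $L_Q\le1+s_0$. This gradient has mean zero, so the covariance bound follows. ∎

### B.4 Proof of Theorem 4

We first derive a bound that applies to both frameworks. Suppose $0\le\widehat F(w,S)\le B$ and $g(\cdot,S)$ is $\gamma$-Lipschitz. Let $\vartheta=\eta_1\gamma$ and $W\ge\sum_j\delta_j\delta_j'/(2\gamma)$.

Fix a real $t_0>0$. At most $t_0$ tasks are visited by time $t_0$, and each has $|\epsilon_i|\le B$. Apply (3) to the other tasks. If $t_0\le T$, then $\sum_{t_0<t\le T}1/t\le1+\ln(T/t_0)$, and otherwise the sum is empty. Hence
$$\sum_i|\epsilon_i|\le Bt_0+W(eT/t_0)^\vartheta.$$
Choosing $t_0$ to make the two terms equal gives
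$$\big|\mathbb E[\bar F(w^T)-\widehat F(w^T)]\big|\le\frac2mW^{\frac1{1+\vartheta}}(eBT)^{\frac\vartheta{1+\vartheta}}.\tag{6}$$

For GDF with $sL\le1$, every partial product of the $M_q$ has norm at most $e$. Thus $\|b_q\|\le e$ and $\|a_q\|\le eG$, and (1) gives $\|\nabla^2\widehat F\|\le\gamma$. A query point has sensitivity at most $2eG/k$.

For a support point, $\|\dot u_q\|\le2eGs/n$ and $\|\nabla^2D\|\le2L/n$. Equation (2) bounds its sensitivity by $4Gs\gamma/n$. So $\sum_j\delta_j^2\le30G^2(1/k+s^2\gamma^2/n)$, and (6) proves the theorem. ∎

# C Stability and Generalization of PDF

### C.1 Proof of Theorem 5

*The outer step is non-expansive for every $Q$.* Put
$$H_q=\nabla^2\widehat{\mathcal L}(u_q,S),\qquad A_q=(1-\alpha\lambda)I-\alpha H_q,\qquad E_q=I-\partial u_q/\partial w.$$
Then $\|A_q\|\le1-\alpha\lambda$, $E_0=0$ and
$$E_{q+1}=A_qE_q+\alpha H_q.\tag{7}$$
The matrices $N_q=I-(1+2\lambda/L)E_q$ satisfy
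$$N_0=I,\qquad N_{q+1}=A_qN_q+\alpha\lambda(I-2H_q/L).$$
Since $\|I-2H_q/L\|\le1$, induction gives $\|N_q\|\le1$. The outer Jacobian $I-\eta_t\lambda E_Q$ is a convex combination of $I$ and $N_Q$, so its norm is at most one.

*Sensitivities.* At a fixed $w$, replacing one sample gives
$$\|u_{q+1}-\tilde u_{q+1}\|\le(1-\alpha\lambda)\|u_q-\tilde u_q\|+2\alpha G/n.$$
Thus $\delta_j'\le2G\pi_Q/n$. The inner iterates converge to the proximal point $u_\infty$, and $\nabla\widehat F(w,S)=\lambda(w-u_\infty)$. Hence $\delta_j\le2G/n$. Theorem 1 with $\gamma=0$ gives
$$\mathbb E[\bar F(w^T)-\widehat F(w^T)]\le\frac{2G^2\pi_Q\tau}{mn}.$$

*The difference $F-\bar F$.* Fix $w$ and $i$. Let $U(u)=\widehat{\mathcal L}(u,S_i)+\frac\lambda2\|u-w\|^2$, and let $u^*$ minimize $\mathbb EU$. The vector $\nabla U(u^*)$ is centered, with second moment at most $G^2/n$. By $\lambda$-strong convexity,
$$F_i(w)-\mathbb E\widehat F(w,S_i)=\mathbb E[U(u^*)-\min U]\le\frac{\mathbb E\|\nabla U(u^*)\|^2}{2\lambda}\le\frac{G^2}{2\lambda n}.\tag{8}$$
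This bounds the deterministic function $F-\bar F$ at every point, including $w^T$. The upper bound follows.

*The example.* Let $z$ be a uniform sign, $w^0=0$ and $\ell(w,z)=GR\operatorname{lin}(zw/R)$, with $\operatorname{lin}$ as in B.3. Take $R>G\tau+G/\lambda$ large enough for Assumption 1 to hold. On $[-R,R]$, the loss equals $Gzw+C_0$ for a constant $C_0$.

Let $\bar z_i$ be the mean of $S_i$. For $|w|\le G\tau$,
$$F(w)=C_0,\qquad \widehat F(w,S_i)=C_0+G\bar z_iw-\frac{G^2\bar z_i^2}{2\lambda},\qquad g(w,S_i)=G\pi_Q\bar z_i.$$
All outer iterates stay in this interval, and $w^T=-G\pi_Q\sum_t\eta_t\bar z_{i_t}$. Since $\mathbb E\bar z_i\bar z_j=\mathbf 1\{i=j\}/n$, the stated value of $\epsilon_{\rm gen}$ follows. ∎

### C.2 Proof of Theorem 6

Now $\|A_q\|\le1-\alpha\lambda/2$. Equation (7) gives $\|\lambda E_Q\|\le2L$, so $g(\cdot,S)$ is $2L$-Lipschitz. The sensitivity argument of C.1, with this contraction factor, gives $\delta_j,\delta_j'\le4G/n$. Apply (6) with $\gamma=2L$ and $W=4G^2/(Ln)$.

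Finally, $U$ is $\lambda/2$-strongly convex, so the argument for (8) gives $F-\bar F\le G^2/(\lambda n)$. Adding the two bounds proves the theorem. ∎
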